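\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\Sure}{\mathsf{S}}
\newcommand{\Thr}[1]{\mathsf{P}_{#1}}
\newcommand{\Last}{\mathtt{Last}}
\newcommand{\One}{\mathcal{P}_1}
\newcommand{\Two}{\mathcal{P}_2}
\newcommand{\NPcoNP}{\mathsf{NP}\cap\mathsf{coNP}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}

\title{Sure Parity with Threshold Parity in Finite Markov Decision Processes:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
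Berthon, Randour and Raskin studied the following problem: given a finite Markov
decision process, is there a strategy that satisfies one parity objective on
every play, and a second one with probability at least (or greater than) a given
rational number? They proved that it lies in $\NPcoNP$, that it is at least as
hard as parity games, and that strategies may need infinite memory. Their proof
uses three special classes of end-components and a chain of reductions.

We give a short proof of the same theorem, for strict, non-strict and
almost-sure thresholds together. It adapts the jumping game of Boja\'nczyk,
Gimbert and Kelmendi from almost-sure acceptance to optimal strategies. The
controller plays an optimal strategy for the conjunction of the two objectives,
and starts afresh whenever the play leaves a closed set of winning plays. One
inequality shows that the restarts cost no probability. The proof relies only on
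three textbook facts.
\end{abstract}

\section{Introduction}

\para{Beyond worst-case synthesis} The environment of a controller can be
modeled as an opponent, which gives a two-player game, or as a random process,
which gives a \emph{Markov decision process} (MDP). \emph{Beyond worst-case
synthesis}~\cite{BFRR} asks for one strategy that does well in both readings: it
must meet a hard requirement whatever happens, and perform well when the
environment is random.

\para{Parity objectives} Berthon, Randour and Raskin~\cite{BRR} solved this
problem for two parity objectives in a finite MDP. The first, $p_1$, must hold
on all plays. The probability of the second, $p_2$, must meet a threshold. Their
main result places the problem in $\NPcoNP$, even though finite-memory
strategies do not suffice.

Their proof starts with sure parity and almost-sure reachability, which is
reduced to B\"uchi-parity games and then to mean-payoff parity games,
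following~\cite{AKV}. Reachability thresholds are handled by pruning and
renormalizing the MDP. Almost-sure parity is reduced to reachability by means of
super-good and ultra-good end-components and a density argument. General
thresholds require a further class, the very-good end-components. We show that
all these steps can be avoided.

\begin{figure}[tbh]
\centering
\begin{tikzpicture}[>=latex,every node/.style={font=\small},
  ctl/.style={draw,circle,inner sep=2pt},
  rnd/.style={draw,rectangle,minimum size=8mm}]
\node[ctl,label=below:$a$] (a) at (0,0) {$1,2$};
\node[rnd,label=left:$b$] (b) at (-2.4,0.8) {$1,2$};
\node[rnd,label=left:$g$] (g) at (-2.4,-0.8) {$2,2$};
\node[rnd,label=right:$h$] (h) at (2.4,0) {$2,3$};
\draw[->] (a) to[bend right=20] (b);
\draw[->] (b) to[bend right=10] (a);
\draw[->] (b) to (g);
\draw[->] (g) to (a);
\draw[->] (a) to[bend left=20] (h);
\draw[->] (h) to[bend left=20] (a);
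\end{tikzpicture}
\caption{An MDP from~\cite{BRR}, up to renaming and a shift of priorities. Each
state $s$ shows $p_1(s),p_2(s)$. The controller chooses at $a$. The two edges
leaving $b$ have probability $\frac12$.}
\label{fig:ex}
\end{figure}

\begin{example}\label{ex:intro}
In Figure~\ref{fig:ex}, let $\sigma$ move to $h$ on the first visit to $a$, and
to $b$ on all later visits. It satisfies both objectives with probability one,
but it violates $p_1$ on plays ending in $(ab)^\omega$. Now set deadlines for
the successive visits to $g$, so generous that all are met with probability at
least $\frac12$. Whenever one is missed, start $\sigma$ and the deadlines again.
Almost surely there are finitely many restarts, and then both objectives hold. A
play with infinitely many restarts visits $h$ infinitely often, so it still
satisfies $p_1$.
\end{example}

\para{Outline and contributions} Our contribution is a simpler proof of the main
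theorem of~\cite{BRR}, which turns Example~\ref{ex:intro} into a general method.
Section~\ref{sec:prelim} fixes notation and states the three facts we use. None
of them involves a combination of sure and probabilistic constraints.
Section~\ref{sec:opt} answers a single question: can an optimal strategy for
$p_1\cap p_2$ satisfy $p_1$ surely? Either answer is certified by a small
labeled graph. Section~\ref{sec:thr} deduces the theorem for all thresholds
(Theorem~\ref{thm:main}). The almost-sure case needs no separate treatment.

\para{Additional related work} The method comes from the work of Boja\'nczyk,
Gimbert and Kelmendi on nonzero tree automata~\cite[Section~5]{BGK}. We owe them
three ideas: summarizing a path by its largest priority and its last state;
playing a \emph{jumping game} on sets of summaries, whose memoryless strategies
give an $\NPcoNP$ bound; and gluing runs along closed sets obtained from inner
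regularity. Their result is qualitative, and its sure and almost-sure conditions
refer to one common order on the states. We do not invoke it. What we add is to
take \emph{optimal} strategies for $p_1\cap p_2$ as the moves of the game, and
to prove that gluing preserves optimality, by inequality~\eqref{eq:alpha}. This
covers exact thresholds and unrelated priority functions. The initial pruning,
the separation of the boundary case and the two lower bounds in
Theorem~\ref{thm:main} follow~\cite{BRR}.

Later papers extend~\cite{BRR} in other directions. Chatterjee and
Piterman~\cite{CP} treat finite memory and stochastic games for qualitative
thresholds. Berthon, Guha and Raskin~\cite{BGR} generalize the special
end-components to Boolean combinations of qualitative constraints. Berthon,
Katoen and Winkler~\cite{BKW} combine sure parity with several reachability
thresholds. Doyen and Guha~\cite{DG} give a recursive algorithm for the
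almost-sure problem in stochastic games, with an $\NPcoNP$ bound when one
objective has a fixed number of priorities. Yamauchi and Tei~\cite{YT} study
thresholds in stochastic games for pure finite-memory controllers. For
arbitrary thresholds and unrestricted strategies in MDPs, the only earlier proof
we know is the original one.

\section{Preliminaries}\label{sec:prelim}

\subsection{Core concepts}

\para{Markov decision processes} An MDP $\Gamma=((S,E),S_1,S_2,\delta)$ consists
of a finite directed graph $(S,E)$ without dead ends, a partition of $S$ into
the states $S_1$ of the controller $\One$ and the states $S_2$ of the
environment $\Two$, and, for each $s\in S_2$, a rational distribution
$\delta(s)$ whose support is the set of successors of $s$. Forgetting $\delta$
and letting $\Two$ choose gives a two-player game.

A \emph{play} is an infinite path and a \emph{prefix} is a nonempty finite path.
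The last state of a prefix $\rho$ is $\Last(\rho)$. A \emph{segment} is a prefix
with at least one edge. When we concatenate paths, each starts where the
previous one ends, and the shared state is written once.

\para{Strategies} A \emph{strategy} $\lambda$ maps each prefix ending in $S_1$
to a distribution over the successors of its last state. A path is
\emph{consistent} with $\lambda$ if $\lambda$ gives positive probability to each
move of $\One$ on it. We write $\prob_s^\lambda$ for the induced measure on
plays from $s$, and $\prob_s^\lambda[\rho]$ for the probability that the play
begins with $\rho$. Thus a prefix $\rho$ from $s$ is consistent if and only if
$\prob_s^\lambda[\rho]>0$. The strategy $\lambda[\rho]$ plays from $\Last(\rho)$
as $\lambda$ does after $\rho$. A strategy is \emph{finite-memory} if its output
depends only on the current state and on the state of a finite deterministic
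automaton reading the prefix. Such a strategy induces a finite Markov chain.

\para{Objectives} A \emph{priority function} is a map
$p\colon S\to\{1,\dots,d\}$, where we may assume $d\le|S|+1$. We also write $p$
for the set of plays on which the largest priority seen infinitely often is
even. This set is \emph{prefix-independent}: adding or removing a finite prefix
does not affect membership. Our MDPs carry two priority functions $p_1,p_2$. We
put
\[
\Phi=p_1\cap p_2,\qquad v(s)=\sup_\lambda\prob_s^\lambda[\Phi].
\]
A strategy $\lambda$ is \emph{optimal from $s$} if $\prob_s^\lambda[\Phi]=v(s)$.
No sure constraint enters this definition.

\subsection{Technical tools}

\para{Traps} A set $R\subseteq S$ is a \emph{trap} if every state of
$R\cap S_1$ has a successor in $R$ and every state of $R\cap S_2$ has all its
successors in $R$. It induces a sub-MDP $\Gamma|R$. Every set $A\subseteq S$
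contains a largest trap, found in polynomial time by repeatedly deleting the
states that violate the definition. A strategy that keeps all consistent plays
from $s$ in $A$ keeps them in this trap, because the states they visit form a
trap.

\para{Textbook facts} We use the following results. Appendix~\ref{app} recalls
how the last two are proved.

\begin{fact}[Memoryless determinacy~\cite{EJ,Zie}]\label{f:det}
The vertices of a finite parity game can be partitioned into $W_1$ and $W_2$ so
that each player $\mathcal P_i$ has a pure memoryless strategy under which every
play from $W_i$ stays in $W_i$ and is won by $\mathcal P_i$.
\end{fact}

By a \emph{cycle} we mean a closed walk with at least one edge. One can test in
polynomial time whether the largest label on every cycle of a labeled graph is
even (or odd): check that no label $m$ of the wrong parity occurs on a cycle of
the subgraph with labels at most $m$. In particular, the partition and the two
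strategies of Fact~\ref{f:det} can be verified in polynomial time.

\begin{fact}[Ordinary MDPs, see~{\cite[Chapter~10]{BK}}]\label{f:val}
An optimal strategy exists from every state. The values $v(s)$ are rational and
computable in polynomial time.
\end{fact}

A set $K$ of plays from $s$ is \emph{closed} if every play from $s$ outside $K$
has a prefix that no play of $K$ extends.

\begin{fact}[Inner regularity~{\cite[Theorem~17.10]{Kec}}]\label{f:reg}
For every strategy $\sigma$, state $s$ and $\varepsilon>0$, there is a closed
set $K\subseteq\Phi$ of plays from $s$ with
$\prob_s^\sigma[K]\ge\prob_s^\sigma[\Phi]-\varepsilon$.
\end{fact}

\para{Exits} Let $K\subseteq\Phi$ be a closed set of plays from $s$. An
\emph{exit} of $K$ is a segment from $s$ that no play of $K$ extends, and that
is minimal among such segments in the prefix order. As $K$ is closed, a play
from $s$ either lies in $K$ and begins with no exit, or lies outside $K$ and
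begins with exactly one exit.

Suppose that $\lambda$ plays like $\sigma$ until an exit has occurred. Then each
exit has the same probability under both strategies, and hence so does $K$. By
prefix-independence,
\begin{equation}\label{eq:split}
\prob_s^\lambda[\Phi]=\prob_s^\sigma[K]+
\sum_{\rho}\prob_s^\sigma[\rho]\cdot\prob_{\Last(\rho)}^{\lambda[\rho]}[\Phi],
\end{equation}
where $\rho$ ranges over the exits of $K$ that are consistent with $\sigma$.

\subsection{The beyond worst-case problem}

A strategy is \emph{sure from $s$} if all plays from $s$ consistent with it
satisfy $p_1$. Let $c\in\mathbb Q\cap[0,1]$ and ${\sim}\in\{>,\ge\}$. We write
\[
s\models\Sure(p_1)\wedge\Thr{\sim c}(p_2)
\]
if some strategy $\lambda$, called a \emph{witness}, is sure from $s$ and has
$\prob_s^\lambda[p_2]\sim c$. The almost-sure problem is the case ``$\ge1$''.
Numbers are encoded in binary. Note that
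$\prob_s^\lambda[p_2]=\prob_s^\lambda[\Phi]$ whenever $\lambda$ is sure from
$s$.

\section{Optimal probability under parity constraints}\label{sec:opt}

\para{Overview and key lemma} Fix an MDP $\Gamma$ and a state $s_0$. We ask
whether some strategy is both optimal and sure from $s_0$. We intend to restart
optimal strategies, so we record what can happen between two restarts.

The \emph{summary} of a segment $t_0t_1\dots t_n$ is the pair
\[
\Big(\max_{1\le i\le n}p_1(t_i),\ t_n\Big)\ \in\ L:=\{1,\dots,d\}\times S.
\]
A set $P\subseteq L$ is \emph{feasible at $s$} if there is a strategy, optimal
from $s$, all of whose consistent segments from $s$ have their summary in $P$.
It is \emph{unavoidable at $s$} if $L\setminus P$ is not feasible at $s$. This
means that every strategy optimal from $s$ has a consistent segment from $s$
with summary in $P$.

\begin{definition}\label{def:cert}
Let $s_0\in X\subseteq S$, and let $P_s\subseteq\{1,\dots,d\}\times X$ for each
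$s\in X$. View these data as a graph on $X$, with an edge from $s$ to $t$
labeled $m$ for each $(m,t)\in P_s$. They form
\begin{itemize}
\item a \emph{positive certificate} if each $P_s$ is feasible at $s$ and the
largest label on every cycle is even;
\item a \emph{negative certificate} if each $P_s$ is unavoidable at $s$ and the
largest label on every cycle is odd.
\end{itemize}
\end{definition}

A play \emph{follows} a certificate if it is a concatenation of infinitely many
segments, each of which starts in some $s\in X$ and has its summary in $P_s$.
These summaries trace an infinite path in the graph. The largest $p_1$-priority
recurring on the play is the largest label recurring on that path, which is the
largest label of some cycle. Therefore:
\begin{equation}\label{eq:follow}
\text{a play that follows a certificate satisfies $p_1$ iff the certificate is
positive.}
\end{equation}

\begin{lemma}\label{lem:key}
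For every MDP $\Gamma$ and state $s_0$, the following hold.
\begin{enumerate}
\item[(a)] If there is a positive certificate, some strategy is optimal and sure
from $s_0$.
\item[(b)] If there is a negative certificate, no strategy is optimal and sure
from $s_0$.
\item[(c)] There is a positive or a negative certificate.
\item[(d)] Certificates have polynomial size and can be checked in polynomial
time.
\end{enumerate}
\end{lemma}

\subsection{Positive certificates (sufficient condition)}

\begin{proof}[Proof of Lemma~\ref{lem:key}(a)]
For each $s\in X$, let $\sigma_s$ be an optimal strategy showing that $P_s$ is
feasible at $s$. By Fact~\ref{f:reg}, choose a closed set $K_s\subseteq\Phi$ of
plays from $s$ with
\[
k_s:=\prob_s^{\sigma_s}[K_s]\ \ge\ v(s)/2 .
\]
If $v(s)=0$, the empty set will do. Define strategies $\lambda_s$, for $s\in X$,
by one rule:
\begin{quote}
Play $\sigma_s$ until an exit of $K_s$ has occurred. If it ends in $t$,
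\emph{restart}: forget the past and play $\lambda_t$.
\end{quote}
An exit consistent with $\sigma_s$ has its summary in $P_s$, so $t\in X$. Since
exits have at least one edge, the rule defines the strategies on all consistent
prefixes, by induction on length. Their other choices are irrelevant.

\emph{Each $\lambda_s$ is sure from $s$.} A consistent play with infinitely many
restarts follows the certificate, so it satisfies $p_1$ by~\eqref{eq:follow}. A
consistent play with finitely many restarts has a suffix in some $K_t$, and
$K_t\subseteq\Phi\subseteq p_1$.

\emph{Each $\lambda_s$ is optimal from $s$.} Let $\alpha$ be the largest number
in $[0,1]$ such that $\prob_s^{\lambda_s}[\Phi]\ge\alpha\,v(s)$ for all
$s\in X$. Put $r_s=\sum_\rho\prob_s^{\sigma_s}[\rho]\,v(\Last(\rho))$, summing
over the exits of $K_s$ consistent with $\sigma_s$.
Equation~\eqref{eq:split}, applied to $\sigma_s$ itself, gives
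$v(s)\le k_s+r_s$. Applied to $\lambda_s$, it gives
\begin{equation}\label{eq:alpha}
\prob_s^{\lambda_s}[\Phi]\ \ge\ k_s+\alpha\,r_s
\ \ge\ \alpha\,v(s)+(1-\alpha)\,k_s
\ \ge\ \frac{1+\alpha}{2}\,v(s).
\end{equation}
This holds for all $s\in X$. Hence $\frac{1+\alpha}2\le\alpha$, that is,
$\alpha=1$.
\end{proof}

\subsection{Negative certificates (obstruction)}

\begin{proof}[Proof of Lemma~\ref{lem:key}(b)]
Let $\lambda$ be optimal from $s_0$, and let $\rho$ be a consistent prefix from
$s_0$. As is well known, $\lambda[\rho]$ is optimal from $\Last(\rho)$.
Otherwise, since $\rho$ has positive probability and $\Phi$ is
prefix-independent, switching to an optimal strategy after $\rho$ would improve
on $\lambda$.

So if $\rho$ ends in $s\in X$, then, $P_s$ being unavoidable, $\rho$ can be
extended consistently by a segment with summary in $P_s$. The extension again
ends in $X$. Starting from the prefix $s_0$ and extending forever, we obtain a
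play that is consistent with $\lambda$ and follows the certificate. It violates
$p_1$ by~\eqref{eq:follow}, so $\lambda$ is not sure.
\end{proof}

\subsection{Existence and verification of certificates}

\begin{proof}[Proof of Lemma~\ref{lem:key}(c)]
Consider the finite parity game whose vertices are the states of $S$, the
nonempty subsets of $L$, and the elements of $L$. Its moves are as follows.
\begin{itemize}
\item From $s\in S$, player $\One$ moves to a set $P$ that is feasible at $s$.
\item From $P$, player $\Two$ moves to an element $(m,t)\in P$.
\item From $(m,t)$, the only move leads to $t$.
\end{itemize}
There are no dead ends: $L$ is feasible at every state by Fact~\ref{f:val}, and
feasible sets are nonempty. The vertex $(m,t)$ has priority $m$, and all other
vertices have priority $1$.

Apply Fact~\ref{f:det}. Let $f$ be the memoryless strategy of the player who
wins from $s_0$, and let $X$ consist of the states of $S$ in that player's
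region. For $s\in X$, define $P_s$ as follows.
\begin{itemize}
\item If the winner is $\One$, let $P_s=f(s)$. This set is feasible at $s$.
\item If the winner is $\Two$, let $P_s=\{f(P)\mid P\text{ feasible at }s\}$.
This set meets every set feasible at $s$. So its complement is not feasible, and
$P_s$ is unavoidable at $s$.
\end{itemize}
In both cases $P_s$ lists the pairs $(m,t)$ that can be reached from $s$ in two
moves consistent with $f$. Thus $P_s\subseteq\{1,\dots,d\}\times X$. Moreover,
every cycle of the resulting graph, repeated forever, comes from a play
consistent with $f$. Its largest label is therefore even if the winner is
$\One$, and odd if the winner is $\Two$.
\end{proof}

This game has exponential size, but the algorithm never builds it.

\begin{proof}[Proof of Lemma~\ref{lem:key}(d)]
A certificate has at most $d|S|^2$ edges, and we have seen how to test its
cycles. It remains to decide whether a given $P\subseteq L$ is feasible at $s$.
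Applied to $L\setminus P$, the same test decides whether $P$ is unavoidable.

Let $\Gamma'$ be the MDP on $\{0,\dots,d\}\times S$ with an edge from $(m,t)$ to
$(\max\{m,p_1(t')\},t')$ for each $(t,t')\in E$. Owners, probabilities and both
priorities are inherited from the second component. Paths and strategies from
$(0,s)$ in $\Gamma'$ correspond bijectively to those from $s$ in $\Gamma$, with
the same probabilities. After a segment, the state of $\Gamma'$ is the summary
of that segment. In particular, $(0,s)$ is never revisited.

So $P$ is feasible at $s$ if and only if some strategy from $(0,s)$ keeps all
consistent plays in $P\cup\{(0,s)\}$ and satisfies $\Phi$ with probability
$v(s)$. Let $R$ be the largest trap in $P\cup\{(0,s)\}$. By Fact~\ref{f:val},
such a strategy exists if and only if $(0,s)\in R$ and the value of $(0,s)$ in
$\Gamma'|R$ equals $v(s)$. By the same fact, this can be tested in polynomial
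time.
\end{proof}

\section{Threshold probability under parity constraints}\label{sec:thr}

Lemma~\ref{lem:key} deals with a threshold equal to the value. For a smaller
threshold, a single change of strategy is enough.

\subsection{Thresholds below the value}

\begin{lemma}\label{lem:below}
Suppose that some strategy $\tau$ is sure from every state. If $c<v(s_0)$, then
$s_0\models\Sure(p_1)\wedge\Thr{>c}(p_2)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be optimal from $s_0$. By Fact~\ref{f:reg}, there is a closed
$K\subseteq\Phi$ with $\prob_{s_0}^\sigma[K]>c$. Play $\sigma$ until an exit of
$K$ has occurred, then forget the past and play $\tau$. A consistent play lies
in $K$ or has a suffix consistent with $\tau$, so it satisfies $p_1$.
By~\eqref{eq:split}, the probability of $\Phi$ is at least
$\prob_{s_0}^\sigma[K]>c$.
\end{proof}

\subsection{Algorithm}

The next statement combines the almost-sure theorem and the threshold theorem
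of~\cite{BRR}.

\begin{theorem}\label{thm:main}
Consider the problem whose input is a finite MDP $\Gamma$, a state $s_0$,
priority functions $p_1,p_2$, a relation ${\sim}\in\{>,\ge\}$ and a rational
$c\in[0,1]$, and which asks whether
$s_0\models\Sure(p_1)\wedge\Thr{\sim c}(p_2)$.
\begin{enumerate}
\item The problem belongs to $\NPcoNP$. On positive instances, a witness,
possibly with infinite memory, is given by the construction in
Lemma~\ref{lem:key}(a) or Lemma~\ref{lem:below}.
\item For each fixed threshold other than ``$>1$'', the problem is at least as
hard as solving parity games.
\item For each threshold other than ``$>1$'' and ``$\ge0$'', there is a positive
instance without a finite-memory witness.
\end{enumerate}
\end{theorem}

The excluded thresholds are degenerate: ``$>1$'' is never met and ``$\ge0$'' is
always met.

\begin{proof}
\emph{Membership.} Run the following nondeterministic polynomial-time procedure.
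A run aborts if one of its guesses fails verification.
\begin{enumerate}
\item[(i)] Guess and verify the partition $W_1,W_2$ and the strategies of
Fact~\ref{f:det}, for $\Gamma$ seen as a game with objective $p_1$. If
$s_0\in W_2$, answer \textsc{No}. Otherwise replace $\Gamma$ by $\Gamma|W_1$.
\item[(ii)] Compute $v(s_0)$ in this MDP. If $v(s_0)>c$, answer \textsc{Yes}. If
$v(s_0)\sim c$ is false, answer \textsc{No}.
\item[(iii)] Otherwise the threshold is ``$\ge v(s_0)$''. Guess and verify a
certificate. Answer \textsc{Yes} if it is positive and \textsc{No} if it is
negative.
\end{enumerate}
A sure strategy never visits $W_2$: from there, the winning strategy of $\Two$
would produce a consistent play violating $p_1$. Also, $W_1$ is a trap. So
step~(i) preserves the answer, and afterwards the winning strategy of $\One$ is
sure from every state. In step~(ii), \textsc{Yes} is correct by
Lemma~\ref{lem:below}. \textsc{No} is correct because every sure $\lambda$ has
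$\prob_{s_0}^\lambda[p_2]=\prob_{s_0}^\lambda[\Phi]\le v(s_0)$. In step~(iii),
the witnesses are exactly the strategies that are optimal and sure from $s_0$,
so Lemma~\ref{lem:key} applies.

Thus every answer is correct. By Fact~\ref{f:det} and Lemma~\ref{lem:key}(c),
some run gives an answer. Hence both the problem and its complement are in
$\mathsf{NP}$.

\emph{Hardness.} Given a parity game with priority function $p_1$, equip the
states of $\Two$ with uniform distributions and let $p_2$ be constantly $2$.
Every play satisfies $p_2$, so a witness exists if and only if $\One$ wins the
game from $s_0$.

\emph{Memory.} Take the MDP of Figure~\ref{fig:ex} with $s_0=a$. Let $X=S$,
$P_a=\{2\}\times S$, and $P_s=P_a\cup\{(1,a)\}$ for $s\ne a$. The strategy
$\sigma$ of Example~\ref{ex:intro} shows that all values are $1$ and that each
$P_s$ is feasible at $s$. An edge labeled $1$ can only be followed by an edge
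labeled $2$, so this is a positive certificate. By Lemma~\ref{lem:key}(a), some
sure strategy satisfies $p_2$ with probability one.

Now let $\lambda$ be a finite-memory strategy that is sure from $a$. Consider a
reachable bottom strongly connected component of its finite Markov chain. It
contains a copy of $a$, since every cycle of the MDP visits $a$. If it contained
no copy of $h$, then $\lambda$ would always move from $a$ to $b$ inside it. Some
consistent play would then end in $(ab)^\omega$ and violate $p_1$. So every such
component contains a copy of $h$. Hence $h$ is almost surely visited infinitely
often, and $\prob_a^\lambda[p_2]=0$.
\end{proof}

\section{Conclusion}

Once the states that lose the game for $p_1$ are removed, the sure constraint
does not lower the supremum of the probability of $p_1\cap p_2$. It only affects
whether the supremum is attained. It is attained exactly when optimal strategies
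can be chosen so that restarting them infinitely often always yields a play in
$p_1$. This is a parity game, and memoryless determinacy provides short
certificates for both answers.

Our procedure guesses its certificates. The longer route of~\cite{BRR} also
describes a deterministic procedure that calls a solver on games of polynomial
size, and so remains of interest for implementation. Our argument is also
specific to MDPs. With an additional adversary, the almost-sure problem is
already $\mathsf{coNP}$-complete~\cite{CP}.

\appendix
\section{The standard tools on MDPs}\label{app}

Nothing in this appendix is new. It derives Facts~\ref{f:val} and~\ref{f:reg} in
the form used above. The second proof also makes the restart rule explicit, as a
sequence of deadlines.

\begin{proof}[Proof of Fact~\ref{f:val}]
An \emph{end-component} is a nonempty strongly connected trap. We use the
following properties from~\cite[Chapter~10]{BK}.
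\begin{itemize}
\item Under any strategy, the states visited infinitely often almost surely form
an end-component.
\item From any state of an end-component, $\One$ can stay in it and almost
surely visit all its states infinitely often.
\item Maximal end-components are computable in polynomial time. Maximal
reachability probabilities are attained, rational, and computable in polynomial
time.
\end{itemize}
Let $T$ be the union of the end-components on which the maxima of $p_1$ and
$p_2$ are both even. By the first property, under any strategy the probability
of $\Phi$ is at most that of reaching $T$. By the second, $\Phi$ can be ensured
almost surely from $T$. So $v(s)$ is the maximal probability of reaching $T$
from $s$, and it is attained.

To compute $T$, consider each pair $(i,j)$ of even priorities and the largest
trap in $\{s\mid p_1(s)\le i,\ p_2(s)\le j\}$. Keep those of its maximal
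end-components on which the maxima are exactly $i$ and $j$. Every end-component
with these maxima lies in one that is kept. So $T$ is the union of the
components kept.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:reg}]
For even $i$ and $j$, let $A_{ij}$ be the set of plays from $s$ whose largest
recurring priorities are $i$ for $p_1$ and $j$ for $p_2$. These finitely many
sets partition the plays of $\Phi$ from $s$, and finite unions of closed sets
are closed. It thus suffices to approximate one set $A=A_{ij}$ from inside, up
to an arbitrary $\eta>0$.

By continuity of the measure $\prob_s^\sigma$, we can choose $n_0<n_1<\cdots$
one after the other so that:
\begin{itemize}
\item the plays of $A$ that visit a state with $p_1>i$ or $p_2>j$ at some
position $\ge n_0$ have probability at most $\eta/2$;
\item for each $k\ge0$, the plays of $A$ that miss the $p_1$-priority $i$ or the
$p_2$-priority $j$ in the window of positions $[n_k,n_{k+1})$ have probability
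at most $\eta/2^{k+2}$.
\end{itemize}
Let $K$ be the set of plays from $s$ on which, in every window, the maxima of
$p_1$ and $p_2$ are exactly $i$ and $j$. Then $K$ is closed, $K\subseteq A$, and
$\prob_s^\sigma[A\setminus K]\le\eta$.
\end{proof}

\end{document}
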